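# Exact dating of breaks in large dimensional nonparametric factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Su (2018) showed that a large cross-section can reveal the exact date of a break in a linear factor model. We determine which breaks have this property when the factors enter nonparametrically and may be infinite dimensional. We assume stationary factors and errors, long ergodic regimes, weakly dependent errors that are independent of the factors, and breaks that are fixed in size and in (unknown) number.

Let $\omega$ be the largest fraction of dates on which the common components of two regimes can agree when one stationary process drives both, so that $1-\omega$ is Ornstein's $\bar d$ distance. We prove that the limiting minimax probability of misdating the break, over all such ways of linking the regimes, lies between $\omega$ and $8\omega$. Exact dating can therefore be guaranteed if and only if $\omega=0$. A single three-step procedure attains the minimax probability without knowing the model. It needs no moment conditions and no mixing of the factors. A rate condition is used only to exclude spurious breaks. The results apply to quantile, discrete choice and generalized dynamic factor models, and include an exactly datable break that leaves the distribution of each cross-section unchanged.

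*JEL classification:* C14, C33, C38

*Keywords:* Break point; Dynamic factor model; Minimax; Ornstein distance; Super-consistency

## 1. Introduction

Factor models are fitted to panels that span decades, and the relation between the series and the factors rarely stays fixed for so long. In a single time series, a break can usually be located only up to a random error that does not vanish. Ma and Su (2018) found that a large panel can do better. Their procedure recovers an unknown number of breaks in the loadings, and their exact dates, with probability approaching one (w.p.a.1).

Related work falls into two groups. The first locates breaks approximately. Baltagi et al. (2021) and Barigozzi et al. (2024) use second moments of estimated factors, Gurdogan and Menz (2026) give a pathwise condition for consistency of the break fraction, and Cho et al. (2024) treat the generalized dynamic factor model. The second group obtains exact dates. Bai et al. (2020) do so for a single break, which may be small. Duan et al. (2023, 2026) show that quasi-maximum likelihood is exact when the loading space changes, and has a bounded error for the remaining, "rotational", breaks. All exact dating results that we know of for factor models concern linear models with finitely many static factors.

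This paper asks what makes a break exactly datable. We start from Assumption A7 of Ma and Su, which requires the old and new loadings to produce different common components at the break date. That condition compares the observed regime with a counterfactual one. It therefore depends on how the factors of one regime are matched with those of the other, and the distribution of the data within each regime says nothing about the matching. We call such a matching a *link*. Our main finding is that exact dating can be guaranteed precisely when the two common components differ almost surely under *every* stationary link.

More precisely, let $\omega$ be the largest probability of agreement over all links. Under Assumptions A1–A2 below, we prove three results.

1. An oracle that knows the whole model misdates the break, under the least favorable link, with a limiting probability $\mathcal E^*$ satisfying $\omega\le\mathcal E^*\le 8\omega$.
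2. One procedure, which knows neither the regimes nor the link, has limiting misdating probability at most $\mathcal E^*$ under every link. It is thus asymptotically minimax, including the constant.
3. With continuously distributed factors, $\omega=0$ whenever the loading space changes in a linear, quantile or discrete choice factor model. In a dynamic model with infinitely many lags, $\omega=0$ even if the loadings are merely doubled, or if only the sign of the impact response changes.

There are three obstacles. First, $\omega=0$ is much weaker than mutual singularity of the laws of a single cross-section, so classifying observations one at a time is not enough. We use a combinatorial argument that converts confusion between dates into agreement between regimes under a different link. Second, the regimes share their factors, so they are dependent in an unknown way. We guard against all links at once by solving a finite zero-sum game. Third, ergodic averages may converge arbitrarily slowly. We avoid rates by choosing the length of the training sample at random.

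For general ergodic time series, Ryabko and Ryabko (2010) and Khaleghi and Ryabko (2016) locate breaks with error $o(T)$. Ben Hariz et al. (2007) obtain error $O_P(1)$ for marginal changes under dependence conditions. Our first step is of this familiar kind, and the contribution lies in what follows it.

Several tools are borrowed. Links are the joinings of Furstenberg (1967), and $\bar d$ is due to Ornstein (1973) and Gray et al. (1975). Step I combines moving sums (Eichinger and Kirch, 2018) with kernels (Arlot et al., 2019). Step II uses random prototypes (Györfi and Weiss, 2021) and a distance in the spirit of Zhang et al. (2017). The random window length comes from Drucker (2013), and Li et al. (2024) also learn a change point rule from training examples. To our knowledge, the connection between $\bar d$ and break dating is new.

Section 2 describes the model and the procedure, and Section 3 states the main results. Section 4 discusses tuning and scope, Section 5 treats specific models, and Section 6 concludes. The appendix contains the proofs.

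## 2. The factor model and estimation procedure

Intervals of dates consist of integers. We write $\mathrm{TV}\in[0,1]$ for total variation distance and $C$ for a generic constant. Unless stated otherwise, limits are taken as $(N,T)\to\infty$.

### 2.1. The factor model

Let $1=t_0<t_1<\dots<t_m<t_{m+1}=T+1$, where $m$ and the break dates are unknown. For each regime $\kappa=0,\dots,m$, define

$$X^\kappa_{it}=q_\kappa(\alpha_i,F_t,\varepsilon_{it}),\qquad i=1,\dots,N,\quad t\in\mathbb Z. \tag{2.1}$$

We observe $X_t=X_t^\kappa=(X^\kappa_{it})_{i\le N}$ for $t\in[t_\kappa,t_{\kappa+1})$. The characteristics $\alpha_i\sim P_\alpha$ and the factors $F_t$ are unobserved and take values in Polish spaces. The error $\varepsilon_{it}$ is uniform on $(0,1)$. The unknown function $q_\kappa$ is measurable and nondecreasing in its last argument, so it is a conditional quantile function.

The linear model has $q_\kappa=\lambda_\kappa(\alpha_i)^\top F_t+e(\alpha_i,\varepsilon_{it})$. Dynamic models are obtained by letting $F_t$ be the whole history of the common shocks.

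Let $\varphi:\mathbb R\to H_0$ be the feature map of the Gaussian kernel, so that $\langle\varphi(x),\varphi(x')\rangle=e^{-(x-x')^2}$. The role of the common component is played by the *profile*

$$Y_t^\kappa(\alpha)=\int_0^1\varphi\big(q_\kappa(\alpha,F_t,u)\big)\,du .$$

It lies in the closed unit ball $\mathbb B$ of the separable Hilbert space $L^2(P_\alpha;H_0)$. A distribution on $\mathbb R$ is determined by its mean of $\varphi$. Hence two profiles are equal exactly when their quantile functions agree for almost all $(\alpha,u)$. Choosing measurable versions, we can write

$$X_{it}^\kappa=q(\alpha_i,Y_t^\kappa,\varepsilon_{it})\quad\text{a.s.} \tag{2.2}$$

with one function $q$ for all regimes. Let $P_\kappa$ be the law of $(Y_t^\kappa)_{t\in\mathbb Z}$.

Consider two adjacent regimes, labeled 0 and 1. A *link* is a stationary law $J$ for $(Y_t^0,Y_t^1)_{t\in\mathbb Z}$ with marginals $P_0$ and $P_1$. Every link arises from a model of the form (2.1): take $F_t=(Y_t^0,Y_t^1)$ and use (2.2). All these models give the same distribution of the data within each regime. The *overlap* of the two regimes is

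$$\omega=\sup_J\,J(Y_0^0=Y_0^1). \tag{2.3}$$

Thus $1-\omega$ is the $\bar d$ distance between $P_0$ and $P_1$ for the zero–one cost.

### 2.2. A three-step procedure

The tuning parameters are a bandwidth $B$, a threshold $\gamma$, a number of labels $K$ and a word length $k$. All auxiliary random draws are independent of each other and of the data.

#### 2.2.1. Step I: Screening

Define

$$G(x,x')=\frac1N\sum_{i=1}^N e^{-(x_i-x_i')^2},\qquad \mathcal K(s,t)=\exp\Big\{\sum_{j\ge0}2^{-j-1}G(X_{s+j},X_{t+j})\Big\},$$

omitting terms that involve a date after $T$. For $t\in[B+1,T-B+1]$, define $D(t)\ge0$ by

$$D(t)^2=\frac1{B^2}\sum_{s,u\in[t-B,t+B)}\iota_s\iota_u\,\mathcal K(s,u),$$

where $\iota_s=-1$ for $s<t$ and $\iota_s=1$ otherwise. Select $t$ if $D(t)>\gamma$ and $t$ is the smallest maximizer of $D$ on $[t-2B,t+2B]$. Let $\hat m$ be the number of selected dates. The next two steps refine each selected date $\tilde t$.

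#### 2.2.2. Step II: Labeling the cross-sections

Draw *anchors* $v_1,\dots,v_K$ uniformly from $[\tilde t-B,\tilde t+B)$. For $x\in\mathbb R^N$, let $\sigma(x)=(G(x,X_{v_l}))_{l\le K}$. Write $|z|_K=K^{-1}\sum_l|z_l|$. The *label* of $x$ is the smallest $l$ that minimizes $|\sigma(x)-\sigma(X_{v_l})|_K$. This replaces the panel by a sequence of symbols from $\{1,\dots,K\}$.

#### 2.2.3. Step III: A game for the location of the break

For words $a,b$ of length $k$ over a finite alphabet, define the *splice*

$$h_j(a,b)=(a_0,\dots,a_{j-1},b_j,\dots,b_{k-1}),\qquad 0\le j\le k .$$

A *locator* $f$ is a randomized map from words to $\{0,\dots,k-1\}$. Let $\mathrm{Err}(f,\pi)$ be the probability that $f(h_j(a,b))\ne j$, when $(a,b)\sim\pi$ and $j$ is independent and uniform on $\{0,\dots,k-1\}$. For two laws $A^0,A^1$ on words, put

$$\mathrm{val}(A^0,A^1)=\min_f\max_\pi\mathrm{Err}(f,\pi), \tag{2.4}$$

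where $\pi$ ranges over the couplings of $A^0$ and $A^1$. This is a finite linear program. Let $I=\lfloor\frac14\log_2B\rfloor$ and proceed as follows.

1. Draw $i$ uniformly from $\{I+1,\dots,2I\}$ and set $n=2^ik$. Draw $U$ uniformly from $[0,n)$ and set $S=[\tilde t-U,\tilde t-U+n)$.
2. Cut each of the intervals $S-n$, $S$ and $S+n$ into consecutive blocks of $k$ dates. Let $\hat A^0$ and $\hat A^1$ be the empirical laws of the label words in $S-n$ and $S+n$.
3. Find an optimal locator $\hat f$ for $(\hat A^0,\hat A^1)$ and apply it to the block that contains $\tilde t$. The estimate $\hat t$ is the first date of that block plus the output of $\hat f$.

## 3. Asymptotic theory

### 3.1. Theory for the screening step

We measure dependence in the errors by

$$\beta_N(h)=\sup_g E\Big|\frac1N\sum_{i=1}^Ng(\alpha_i,\varepsilon_{i0},\varepsilon_{ih})-\int g(\alpha,u,u')\,dP_\alpha\,du\,du'\Big|,$$

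where $g$ ranges over measurable functions with values in $[0,1]$. Let $D^\kappa$ be the statistic $D$ computed at a fixed date from the unbroken panel $(X_t^\kappa)_{t\in\mathbb Z}$. Put

$$r=\frac1B\sum_{|h|\le8B}\beta_N(h),\qquad \xi=\frac1B+\max_\kappa E(D^\kappa)^2 .$$

**Assumption A1.** (i) The process $(F_t)$ is strictly stationary and independent of all the $\alpha_i$ and $\varepsilon_{it}$.

(ii) The process $((\alpha_i,\varepsilon_{it})_{i\le N})_{t\in\mathbb Z}$ is strictly stationary, and each $\varepsilon_{it}$ is independent of $\alpha_i$.

(iii) The number $m$ and the laws $P_\alpha,P_0,\dots,P_m$ do not depend on $(N,T)$. Each $P_\kappa$ is ergodic, and $P_\kappa\ne P_{\kappa-1}$.

**Assumption A2.** (i) Every regime has at least $4B$ dates, and $r\to0$.

(ii) $B,K,k\to\infty$, $0<\gamma\to0$, and $K^k=o(\log B)$.

**Assumption A3.** $T\xi/(B\gamma^3)\to0$.

Assumption A1 involves no moments and no mixing. It lets the links and the break dates vary with $(N,T)$, so the results below are uniform in both.

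To interpret A2(i), suppose that the rows $(\alpha_i,(\varepsilon_{it})_t)$ are i.i.d., with errors independent of $\alpha_i$. Then $\beta_N(h)\le N^{-1/2}+b(h)$, where $b(h)$ is the TV distance between the law of $(\varepsilon_{i0},\varepsilon_{ih})$ and that of an independent pair. So $b(h)\to0$ gives $r\to0$, whatever the relative sizes of $N$ and $T$.

**Proposition 3.1.** *Suppose that Assumptions A1–A2 hold.*

*(i) For each $\kappa=1,\dots,m$, w.p.a.1 exactly one selected date $\tilde t_\kappa$ satisfies $|\tilde t_\kappa-t_\kappa|<B$. Moreover, $\tilde t_\kappa-t_\kappa=O_P(1)$.*

*(ii) If Assumption A3 also holds, then $P(\hat m=m)\to1$.*

### 3.2. Identifying the breaks that can be dated

Fix two adjacent regimes and a link $J$. Let $Q_j$ be the law on $\mathbb B^{\mathbb Z}$ of the path that equals $Y_t^0$ for $t<j$ and $Y_t^1$ for $t\ge j$. Define

$$M_\ell=\int\max_{0\le j<\ell}dQ_j .$$

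An oracle that knows $J$, sees the entire profile path, and chooses among $\ell$ equally likely consecutive dates succeeds with probability $M_\ell/\ell$. By stationarity $M_\ell$ is subadditive, so $M_\ell/\ell$ converges to its infimum. Put

$$\mathcal E(J)=1-\inf_\ell\frac{M_\ell}{\ell},\qquad \mathcal E^*=\sup_J\mathcal E(J).$$

**Proposition 3.2.** *For any two stationary laws $P_0$ and $P_1$ on $\mathbb B^{\mathbb Z}$, and any link $J$,*

$$J(Y_0^0=Y_0^1)\le\mathcal E(J)\le8\omega .$$

*In particular, $\omega\le\mathcal E^*\le8\omega$.*

**Remark 3.1.** The lower bound reflects an obvious obstruction: if the regimes agree at a date, moving the break across that date changes nothing. The upper bound says that this is essentially the only obstruction, once all links are taken into account. If the oracle confuses any two dates under one link, then under some other link the regimes agree on a positive fraction of dates.

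### 3.3. Estimation of the break dates

Write $\omega_\kappa$ and $\mathcal E^*_\kappa$ for the quantities attached to regimes $\kappa-1$ and $\kappa$. Let $\hat t_\kappa$ be the refinement of $\tilde t_\kappa$, counted as wrong when $\tilde t_\kappa$ is undefined. The following is the main result.

**Proposition 3.3.** *Suppose that Assumptions A1–A2 hold. Then, for each $\kappa=1,\dots,m$,*

$$\limsup P(\hat t_\kappa\ne t_\kappa)\le\mathcal E_\kappa^*\le8\omega_\kappa .$$

*If Assumption A3 also holds and every $\omega_\kappa$ is zero, then*

$$P(\hat m=m,\ \hat t_1=t_1,\dots,\hat t_m=t_m)\to1 .$$

No estimator can improve on the first bound in the worst case.

**Proposition 3.4.** *Let $m=1$. Let $\mathcal T$ be a set of consecutive candidate dates with $|\mathcal T|\to\infty$, and suppose that Assumptions A1–A2 hold for each $t_1\in\mathcal T$. For each link $J$, every estimator $\bar t$, even one that knows the model apart from $t_1$, satisfies*

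$$\liminf\ \max_{t_1\in\mathcal T}P_{J,t_1}(\bar t\ne t_1)\ge\mathcal E(J).$$

*Consequently,*

$$\inf_{\bar t}\ \sup_J\ \max_{t_1\in\mathcal T}P_{J,t_1}(\bar t\ne t_1)\to\mathcal E^*,$$

*and this limit is zero if and only if $\omega=0$.*

**Remark 3.2.** In the worst case over links, it is asymptotically of no value to know the functional form, the loadings, the number of factors, their dynamics, or even the link.

**Remark 3.3.** Necessity is a worst-case statement, and a particular link may be easier. If $F_t$ is i.i.d., however, necessity holds for the given model. In that case $\omega=1-\mathrm{TV}(\mu_0,\mu_1)$, where $\mu_\kappa$ is the law of $Y_0^\kappa$. This value is attained by coupling $\mu_0$ and $\mu_1$ maximally and independently at each date. That link has the same laws $Q_j$ as the true one, so the true link satisfies $\mathcal E(J)\ge\omega$.

## 4. Practical issues

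### 4.1. Choice of the tuning parameters

Let $\lambda=\log\min(N,T)$, and take $B=\lfloor T/\lambda\rfloor$ and $\gamma=1/\lambda$. This choice accommodates all fixed break fractions. Assumption A3 then reads $\xi=o(\lambda^{-4})$, which holds whenever $\xi$ decays like some power of $\min(N,B)$.

The condition on $K$ and $k$ forces them to grow very slowly. We use it to cover all ergodic regimes at once. The procedure is meant to establish what is attainable, and we make no claim about its rate of convergence or its performance in samples of the usual size.

### 4.2. Scope

Our assumptions and those of Ma and Su (2018) or Duan et al. (2026) are not nested. They allow nonrandom loadings and errors that are heteroskedastic over time, whereas we remove linearity, finite dimension and moment conditions. We do not cover shrinking breaks. Since the profile describes the whole conditional distribution, a change in the distribution of the idiosyncratic component counts as a break here.

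## 5. Applications

### 5.1. Linear, quantile and discrete choice models

**Proposition 5.1.** *Let $F_t\in\mathbb R^R$ be stationary with a Lebesgue density. Suppose that some fixed functional of the law of $q_\kappa(\alpha,f,\varepsilon_{it})$ equals $\lambda_\kappa(\alpha)^\top f$ for $\kappa=0,1$. Let $\mathcal L_\kappa=\{\lambda_\kappa(\cdot)^\top f:f\in\mathbb R^R\}$, with functions identified if they agree $P_\alpha$-a.e. If $\mathcal L_0\ne\mathcal L_1$, then $\omega=0$.*

**Remark 5.1.** Taking the mean gives the singular changes of Duan et al. (2026), including emerging and disappearing factors. Taking a quantile gives the quantile factor model of Chen et al. (2021). Taking the logit of the mean gives a model for binary panels. The procedure need not be told which functional applies.

In contrast, let the factors in a linear model be i.i.d. Gaussian and double all loadings. Assumption A7 of Ma and Su holds, but $\mu_0$ and $\mu_1$ are equivalent. By Remark 3.3, no estimator dates this break exactly, so their result must be read as excluding it.

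### 5.2. Dynamic factor models

Consider the heterogeneous autoregressive model, a leading example with an infinite-dimensional factor space (Forni et al., 2015). Let the break rescale the response at lag $j$ by $c_j$:

$$X_{it}^0=a_i\sum_{j\ge0}\rho_i^ju_{t-j}+e_{it},\qquad X_{it}^1=a_i\sum_{j\ge0}c_j\rho_i^ju_{t-j}+e_{it}. \tag{5.1}$$

Here $u_t$ is i.i.d. $N(0,1)$, $a_i\ne0$, $\rho_i$ has a density on $(-1,1)$, $e_{it}=e(\alpha_i,\varepsilon_{it})$ with $\alpha_i=(a_i,\rho_i)$, and $(c_j)$ is bounded.

**Proposition 5.2.** *(i) In model (5.1), $\omega=0$ unless $(c_j)$ is a periodic sequence with values in $\{-1,1\}$.*

*(ii) If both sums are truncated at a finite lag $p$, and $c_0,\dots,c_p$ are nonzero, then $\omega>0$.*

**Remark 5.2.** Doubling all loadings ($c_j\equiv2$) is thus exactly datable in (5.1), unlike in the static example above. A second example takes $c_0=-1$ and $c_j=1$ for $j\ge1$. Then $X_t$ has the same distribution before and after the break, so a single cross-section carries no information about its regime. Under Assumptions A1–A2, the procedure still finds the exact date w.p.a.1.

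## 6. Conclusion

For breaks of fixed size in the stationary model (2.1), the super-consistency discovered by Ma and Su is governed by one number, the Ornstein distance between the two regimes. Exact dating can be guaranteed if and only if this distance equals one. Otherwise its shortfall from one gives the minimax probability of misdating within a factor of eight. A single procedure attains that probability without estimating any factor or loading. Finite-sample rates and the best constant in Proposition 3.2 remain open.

## Mathematical appendix

We fix one break, call its regimes 0 and 1, and move its date to 0. We therefore observe $X_t^0$ on $[-4B,0)$ and $X_t^1$ on $[0,4B)$. Conditioning on the factors gives

$$E\big|G(X_s^\kappa,X_t^l)-\langle Y_s^\kappa,Y_t^l\rangle\big|\le\beta_N(t-s). \tag{A.1}$$

We use the ergodic theorem for bounded Hilbert-valued sequences, Prokhorov's theorem, the minimax theorem for finite games, and two standard forms of the maximal inequality.

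- **(M1)** If $\varrho_t\ge0$ is stationary, then $P(\sup_\ell\ell^{-1}\sum_{0\le t<\ell}\varrho_t>x)\le E\varrho_0/x$.
- **(M2)** If $W\subset\mathbb Z$ is finite, then at most $|W|/x$ integers $j$ satisfy $|W\cap[j-\ell,j)|\ge x\ell$ for some $\ell\ge1$.

Both also hold with time reversed.

### A.1. Proof of Proposition 3.1

Let $\Phi(x)=N^{-1/2}(\varphi(x_i))_{i\le N}$. This is a unit vector, and $G(x,x')=\langle\Phi(x),\Phi(x')\rangle$. For a sequence $w$ in the unit ball of a Hilbert space, put

$$\bar w_t=(2^{-(j+1)/2}w_{t+j})_{j\ge0},\qquad \psi_t(w)=(\bar w_t^{\otimes p}/\sqrt{p!})_{p\ge0}.$$

Then $\langle\psi_s(w),\psi_t(w')\rangle=\exp\langle\bar w_s,\bar w'_t\rangle$, and $\psi_t(w)$ is a bounded Lipschitz function of $\bar w_t$.

Let $\Psi_t^\kappa=\psi_t(\Phi(X^\kappa))$ and $\Theta_t^\kappa=\psi_t(Y^\kappa)$. We omit the superscript to mean the regime in force at $t$. Define

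$$V(t)=\sum_{s\in[t,t+B)}\Psi_s-\sum_{s\in[t-B,t)}\Psi_s,$$

and define $V^\Theta(t)$ in the same way from $\Theta_s$.

The quantity $BD(t)$ is the norm of the same expression computed from the observed sequence $\Phi(X_t)$, set to zero after $T$. At a date $h$ steps before the end of its regime, the two versions of $\psi$ differ by at most $C2^{-h/2}$. Hence

$$\big|D(t)-\|V(t)\|/B\big|\le C/B. \tag{A.2}$$

The mean $E\Theta_0^\kappa$ lists all moment tensors of the bounded element $\bar Y_0^\kappa$, so it determines $P_\kappa$. Thus $\Delta=E\Theta_0^1-E\Theta_0^0\ne0$. By (A.1), the stationary sequence

$$\varrho_s=\frac1B\sum_{\kappa,l\in\{0,1\}}\ \sum_{|t-s|\le8B}\big|\langle\Psi_s^\kappa,\Psi_t^l\rangle-\langle\Theta_s^\kappa,\Theta_t^l\rangle\big|$$

has mean at most $Cr\to0$.

(i) For $|t|\le3B$,

$$B^{-2}\big|\|V(t)\|^2-\|V^\Theta(t)\|^2\big|\le B^{-1}\sum_{|s|\le4B}\varrho_s=o_P(1).$$

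Applying the ergodic theorem to each regime gives

$$\max_{|t|\le3B}\big|D(t)-(1-|t|/B)_+\|\Delta\|\big|=o_P(1). \tag{A.3}$$

So the smallest maximizer $\tilde t$ of $D$ on $[-3B,3B]$ is $o_P(B)$, and it is selected w.p.a.1. Any other date in $(-B,B)$ has $\tilde t$ in its comparison window and is not selected.

For $1\le\ell\le B$, we have $V(\ell)-V(0)=\sum_{0\le j<\ell}(\Psi^1_{B+j}-2\Psi^1_j+\Psi^0_{j-B})$. Expanding the square and using (A.2),

$$\frac B\ell\{D(\ell)^2-D(0)^2\}\le\frac2\ell\sum_{0\le j<\ell}\big\langle\Psi^1_{B+j}-2\Psi^1_j+\Psi^0_{j-B},\,V(0)/B\big\rangle+\frac{C\ell}B+\frac C\ell .$$

Replacing $\langle\Psi_s,V(0)/B\rangle$ by $\langle\Theta_s,V^\Theta(0)/B\rangle$ costs at most $\varrho_s$. Also $V^\Theta(0)/B\to\Delta$ in probability. By (M1), the first term on the right therefore equals

$$\frac2\ell\sum_{0\le j<\ell}\langle\Theta^1_{B+j}-2\Theta^1_j+\Theta^0_{j-B},\Delta\rangle+o_P(1),$$

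uniformly in $\ell$. Each summand has mean $-\|\Delta\|^2$.

Fix $\epsilon>0$ and apply stationarity and the ergodic theorem to each of the three averages. For large fixed $L$, the last display is at most $-\|\Delta\|^2$ for all $\ell\in[L,B]$, with probability at least $1-\epsilon-o(1)$. After enlarging $L$, this gives $D(\ell)<D(0)$ on $[L,cB]$ for a constant $c>0$. Negative $\ell$ are treated symmetrically. Since $\tilde t=o_P(B)$, we conclude that $\tilde t=O_P(1)$.

(ii) At dates at least $B$ away from every break, (A.2) gives $ED(t)^2\le C\xi$. These dates form $m+1$ intervals. Since $|D(t+1)-D(t)|\le C/B$, they contain a grid of at most $CT/(\gamma B)$ points with the following property: if $D>\gamma$ at one of these dates, then $D>\gamma/2$ at a grid point. By Markov's inequality, this has probability at most $CT\xi/(B\gamma^3)\to0$. ∎

### A.2. Proof of Proposition 3.2

For a finitely supported law $\pi$ on pairs of words, let $Q_j^\pi$ be the law of $h_j(a,b)$. Its Bayes error is

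$$\mathrm{err}(\pi)=\min_f\mathrm{Err}(f,\pi)=1-\frac1k\sum_y\max_{0\le j<k}Q_j^\pi(y).$$

Let $\mathrm{ov}(A^0,A^1)$ be the largest expected fraction of positions $t$ with $a_t=b_t$, over all couplings of $A^0$ and $A^1$.

**Lemma A.1.** *If $\pi$ has marginals $A^0$ and $A^1$, then $\mathrm{err}(\pi)\le8\,\mathrm{ov}(A^0,A^1)$.*

**Proof.** Both sides are continuous in $\pi$. We may therefore assume that $\pi$ is uniform on a list of pairs $(a^p,b^p)$, $p=1,\dots,M$, with repetitions allowed. Call $p$ a *strand*. The *node* $(p,j)$ has level $j$ and carries the word $h_j(a^p,b^p)$.

*Arcs.* For each word $y$ and each level $j<k$, number the nodes at level $j$ that carry $y$ from 1 to $MQ_j^\pi(y)$. For each word and each number, list the corresponding nodes by increasing level and join consecutive ones by an *arc*. There are $kM$ numbered nodes and $M\sum_y\max_jQ_j^\pi(y)$ nonempty lists. So there are $kM\,\mathrm{err}(\pi)$ arcs. Each node is the tail of at most one arc and the head of at most one.

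An arc from $(p,j)$ to $(p',j')$, with $j<j'$, has *span* $[j,j')$ and length $j'-j$. Its two ends carry the same word, so

$$a^p=a^{p'}\text{ on }[0,j),\qquad b^p=a^{p'}\text{ on }[j,j'),\qquad b^p=b^{p'}\text{ on }[j',k). \tag{A.4}$$

*Selection.* Say that two arcs conflict if they share a strand and their spans intersect. Examine the arcs in order of decreasing length, and keep an arc if it conflicts with none already kept. Then every arc equals, or conflicts with, a kept arc that is at least as long.

Consider a kept arc with span $[j,j')$ and length $\ell$. An arc of length at most $\ell$ whose span meets $[j,j')$ has its tail at a level in $(j-\ell,j')$ and its head at a level in $(j,j'+\ell)$. Each range contains fewer than $2\ell$ levels. For a conflict, the tail or the head must lie on one of at most two strands. So the kept arc accounts for at most $8\ell$ arcs. The total length of the kept arcs is therefore at least $kM\,\mathrm{err}(\pi)/8$.

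*Rerouting.* On each strand, the kept spans are disjoint. Call a node $(p,j)$, $0\le j\le k$, *free* if $j$ is not strictly between the endpoints of a kept span on $p$. For each kept arc from $(p,j)$ to $(p',j')$, introduce the moves

$$(p,j)\to(p',j')\qquad\text{and}\qquad(p',j)\to(p,j'),$$

which coincide if $p=p'$. From every other free node $(p,j)$ with $j<k$, move to $(p,j+1)$.

By disjointness, all moves join free nodes. Each free node below level $k$ has exactly one outgoing move, and each free node above level 0 has exactly one incoming move. The moves thus form $M$ disjoint routes that cover the free nodes. These routes lead from $(p,0)$ to $(\tau(p),k)$ for some permutation $\tau$.

Along the route that starts at $(p,0)$, the word changes from $b^p$ to $a^{\tau(p)}$. By (A.4), a move from level $j$ to level $j'$ alters only positions in $[j,j')$. Hence each position can change in only one move of the route. A move along a kept arc alters nothing, so $b^p$ and $a^{\tau(p)}$ agree on its span.

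Every kept arc lies on exactly one route, and the spans along a route are disjoint. The pairs $(a^{\tau(p)},b^p)$ therefore agree in at least $kM\,\mathrm{err}(\pi)/8$ positions in total. The uniform law on these pairs is a coupling of $A^0$ and $A^1$. ∎

For a law $A$ on $\mathbb B^k$, let $\bar A$ be the law on $\mathbb B^{\mathbb Z}$ of $(a_{j+t})_{t\in\mathbb Z}$. Here $a\sim A$ is padded with zeros, and $j$ is independent and uniform on $[0,k)$. Define $\bar\pi$ for laws on pairs in the same way. Weak convergence, written $\Rightarrow$, refers to the product topology.

**Lemma A.2.** *Consider a sequence of finitely supported laws $A^0,A^1$ on $\mathbb B^k$, with $k\to\infty$ and $\bar A^\kappa\Rightarrow P_\kappa$. For any couplings $\pi$ of $A^0$ and $A^1$, a subsequence of $\bar\pi$ converges weakly to a link. Moreover, $\limsup\mathrm{ov}(A^0,A^1)\le\omega$.*

**Proof.** The marginals of $\bar\pi$ converge, so the sequence is tight. Shifting $\bar\pi$ changes it by at most $1/k$ in TV, so every limit is stationary. For the last claim, take couplings that attain $\mathrm{ov}$, and note that the set $\{a_0=b_0\}$ is closed. ∎

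**Proof of Proposition 3.2.** For nonnegative numbers, $\max_jx_j\le x_0+\sum_j(x_{j+1}-x_j)_+$. Hence

$$M_\ell\le1+(\ell-1)\mathrm{TV}(Q_0,Q_1)\le1+(\ell-1)J(Y_0^0\ne Y_0^1),$$

which proves the lower bound.

For the upper bound, choose measurable maps $\Gamma_k:\mathbb B\to\mathbb B$ with finite range such that $E\|\Gamma_k(Y_0^\kappa)-Y_0^\kappa\|\to0$ for both regimes. Let $\pi_k$ be the law under $J$ of the two words $(\Gamma_k(Y_t^\kappa))_{0\le t<k}$. Its marginals satisfy the conditions of Lemma A.2. Discarding information cannot reduce the Bayes error, so $1-M_k/k\le\mathrm{err}(\pi_k)$. Letting $k\to\infty$ and applying Lemmas A.1 and A.2 gives $\mathcal E(J)\le8\omega$. ∎

### A.3. Proof of Proposition 3.3

We need three lemmas. The first bounds the value of the game for laws close to the truth.

**Lemma A.3.** *In the setting of Lemma A.2, suppose that $P_0\ne P_1$ are ergodic. Then $\limsup\mathrm{val}(A^0,A^1)\le\mathcal E^*$.*

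**Proof.** By the minimax theorem, $\mathrm{val}(A^0,A^1)=\mathrm{err}(\pi)$ for some coupling $\pi$. Pass to a subsequence along which the upper limit is attained and $\bar\pi\Rightarrow J$. Fix $\epsilon>0$. We construct a locator for $y=h_j(a,b)$ in two stages.

*Coarse stage.* Choose $p$, $c>0$ and a continuous $g:\mathbb B^p\to[-1,1]$ with mean $-c$ under $P_0$ and mean $c$ under $P_1$. Write $g_t(y)=g(y_t,\dots,y_{t+p-1})$, and let $\tilde j$ minimize $\sum_{0\le t<s}g_t(y)$ over $s\in[0,k)$.

Fix an integer $H$ and put $\bar g_t=H^{-1}\sum_{u\in[t,t+H)}g_u(a)$. Call $t\in[0,k)$ *bad* if $\bar g_t\ge-c/2$.

Suppose that $\tilde j=j-\ell$ with $\ell\ge L=\lceil8(p+H)/c\rceil$. Then $\sum_{t\in[j-\ell,j)}g_t(y)\ge0$. At most $p$ of these terms differ from $g_t(a)$, so

$$-\frac{c\ell}4\le-2p-2H\le\sum_{t\in[j-\ell,j)}\bar g_t\le-\frac{c\ell}2+2\,\#\{\text{bad }t\in[j-\ell,j)\}.$$

Thus at least a fraction $c/8$ of this interval is bad. By (M2), $P(\tilde j\le j-L)$ is at most $8/c$ times the expected fraction of bad positions. The upper limit of that fraction is at most $P_0(\bar g_0\ge-c/2)$, which tends to zero as $H\to\infty$ by ergodicity. The case $\tilde j\ge j+L$ is handled in the same way, using $b$. We can therefore fix $L$ such that $\limsup P(|\tilde j-j|\ge L)\le\epsilon$.

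*Fine stage.* Fix $\ell\ge2L/\epsilon$. Under $J$, the Bayes rule for choosing among $Q_0,\dots,Q_{\ell-1}$ succeeds with probability $M_\ell/\ell\ge1-\mathcal E(J)$. Bounded continuous functions of finitely many coordinates are dense in $L^1(\sum_{i<\ell}Q_i)$. Approximate the Bayes rule by such functions and project onto the probability simplex. This gives a continuous randomized rule with success probability at least $1-\mathcal E(J)-\epsilon$.

Partition the integers into groups of $\ell$ consecutive positions, with an independent uniform offset. Apply the rule to the padded word $y$, with the origin placed at the start of the group that contains $\tilde j$. This is the group that contains $j$, except with probability at most $\epsilon+2L/\ell+o(1)$.

Suppose the rule were applied to the group containing $j$. The position of $j$ in that group is uniform and independent of $(a,b,j)$. So the success probability would be the integral of a fixed bounded continuous function against $\bar\pi$, and it would converge to the success probability under $J$. Hence $\limsup\mathrm{err}(\pi)\le\mathcal E(J)+3\epsilon$. ∎

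In the next two lemmas the anchors are uniform on $[-B,B)$ and independent of the data. We write $Z_t^\kappa$ for the label of $X_t^\kappa$, whether or not that vector is observed.

**Lemma A.4.** *There are random maps $\hat y:\{1,\dots,K\}\to\mathbb B$ such that*

$$\max_{\kappa\in\{0,1\}}\ \max_{|t|\le B}E\|\hat y(Z_t^\kappa)-Y_t^\kappa\|\to0 .$$

**Proof.** Let $\bar\mu=(\mu_0+\mu_1)/2$, and let $Y_v$ be the profile in force at date $v$. Define

$$\sigma^\circ(y)=(\langle y,Y_{v_l}\rangle)_{l\le K},\qquad d(y,y')=\int|\langle y-y',z\rangle|\,\bar\mu(dz).$$

Both $|\sigma^\circ(y)-\sigma^\circ(y')|_K$ and $d(y,y')$ are at most $\|y-y'\|$. If $y,y'$ lie in the support of $\bar\mu$ and $d(y,y')=0$, then $y-y'$ is orthogonal to that support, so $y=y'$.

Fix $\epsilon>0$ and a compact subset $\mathcal C$ of the support with $\mu_\kappa(\mathcal C)\ge1-\epsilon$ for both regimes. By compactness there is $\eta>0$ such that, on $\mathcal C$, $d(y,y')\le14\eta$ implies $\|y-y'\|\le\epsilon$. Cover $\mathcal C$ by finitely many open balls of radius $\eta$ with centers $y_a\in\mathcal C$. Each ball has positive $\bar\mu$ mass.

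For bounded measurable $g$, we have $K^{-1}\sum_lg(Y_{v_l})\to\int g\,d\bar\mu$ in probability. Indeed, its conditional mean given the factors converges by the ergodic theorem, and its conditional variance is $O(1/K)$. By (A.1), for $|t|\le B$,

$$E|\sigma(X_t^\kappa)-\sigma^\circ(Y_t^\kappa)|_K\le r,\qquad E|\sigma(X_{v_l})-\sigma^\circ(Y_{v_l})|_K\le r+2/K .$$

So the following hold with a probability that tends to one uniformly in $|t|\le B$.

- (a) $d(y_a,y_b)\le|\sigma^\circ(y_a)-\sigma^\circ(y_b)|_K+\eta$ for all $a,b$.
- (b) For each $a$, some anchor satisfies $|\sigma(X_{v_l})-\sigma^\circ(y_a)|_K\le2\eta$.
- (c) $|\sigma(X_t^\kappa)-\sigma^\circ(Y_t^\kappa)|_K\le\eta$.

For (b), note that a positive fraction of the anchors have their profile in the $a$th ball, while a vanishing fraction have $|\sigma(X_{v_l})-\sigma^\circ(Y_{v_l})|_K>\eta$.

Let $\hat y(l)$ be the center $y_b$ for which $\sigma^\circ(y_b)$ is nearest to $\sigma(X_{v_l})$. Suppose that (a)–(c) hold and that $Y_t^\kappa\in\mathcal C$ lies in the $a$th ball. Put $l=Z_t^\kappa$. By (c), $\sigma(X_t^\kappa)$ is within $2\eta$ of $\sigma^\circ(y_a)$. By (b) and the definition of the label, it is within $4\eta$ of $\sigma(X_{v_l})$. Therefore $\sigma(X_{v_l})$ is within $6\eta$ of $\sigma^\circ(y_a)$, and hence also of $\sigma^\circ(\hat y(l))$.

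Now (a) gives $d(\hat y(l),y_a)\le13\eta$. So $d(\hat y(l),Y_t^\kappa)\le14\eta$ and $\|\hat y(l)-Y_t^\kappa\|\le\epsilon$. The expectation in the lemma is thus at most $3\epsilon+o(1)$. Letting $\epsilon\to0$ slowly completes the proof. ∎

For an interval $W$ cut into blocks of length $k$, let $A_W^\kappa$ be the empirical law of the words of $Z^\kappa$ in $W$.

**Lemma A.5.** *(i) The law of $(Z_t^0,Z_t^1)_{t\in\mathbb Z}$ is within $K|s|/B$ in TV of its shift by $s$.*

*(ii) With $n$ drawn as in Step III,*

$$E\,\mathrm{TV}\big(A^0_{[-n,0)},A^0_{[0,n)}\big)+E\,\mathrm{TV}\big(A^1_{[0,n)},A^1_{[n,2n)}\big)\to0 .$$

**Proof.** (i) The labels are a function of the stationary process $(X^0,X^1)$ and the $K$ independent marks $(v_l,1\{v_l\ge0\})$. The shifted labels are the same function of the shifted process and the marks $(v_l-s,1\{v_l\ge0\})$. The shift changes the law of each mark by at most $|s|/B$ in TV.

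(ii) Regard laws on words as vectors in $\mathbb R^{K^k}$, with Euclidean norm $|\cdot|$. Put $n_i=2^ik$ and $\zeta_i=E|A^0_{[0,n_i)}|^2\in[0,1]$. The parallelogram law gives

$$|A^0_{[-n_i,0)}-A^0_{[0,n_i)}|^2=2|A^0_{[-n_i,0)}|^2+2|A^0_{[0,n_i)}|^2-4|A^0_{[-n_i,n_i)}|^2 .$$

By (i), the expectation is at most $4(\zeta_i-\zeta_{i+1})+6Kn_i/B$. Since $n_{2I}\le k\sqrt B$, the sum over $I<i\le2I$ is at most $4+12Kk/\sqrt B$, which is at most 5 for large $B$. By the Cauchy–Schwarz inequality, the first term in (ii) is at most $\frac12(5K^k/I)^{1/2}$. This tends to zero by A2(ii). The second term is treated in the same way. ∎

**Proof of Proposition 3.3.** We first replace $\tilde t$ by the true date 0 in Steps II and III. Given the data, this changes the joint law of the anchors, the interval $S$ and the tested block by at most $K|\tilde t|/(2B)+|\tilde t|/k$ in TV. To see this, note that the start of the tested block is uniform on $k$ consecutive dates, and that the position of this block within $S$ is independent of its start. The bound is $o_P(1)$ by Proposition 3.1, so we may assume that $\tilde t=0$.

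Given $(n,U)$, the probability of misdating is now the expectation of a $[0,1]$-valued function of $(Z^0,Z^1)$. Shift time by $U$. By Lemma A.5(i), this changes the probability by at most $Kn/B=o(1)$. After the shift, $S=[0,n)$, the break is at $U$, and

$$\hat A^0=A^0_{[-n,0)},\qquad \hat A^1=A^1_{[n,2n)} .$$

In particular, $\hat f$ no longer depends on $U$. Since $U$ is uniform, the block that contains the break and the position of the break within it are independent and uniform. Hence

$$P(\hat t\ne0)=E\,\mathrm{Err}(\hat f,\hat\pi)+o(1),$$

where $\hat\pi$ is the empirical joint law of the words of $Z^0$ and $Z^1$ in $[0,n)$.

The marginals of $\hat\pi$ are $A^0_{[0,n)}$ and $A^1_{[0,n)}$. Couple them maximally to $\hat A^0$ and $\hat A^1$ respectively, and glue these couplings to $\hat\pi$. The result is a coupling of $\hat A^0$ and $\hat A^1$ whose TV distance from $\hat\pi$ is at most the sum of the two distances in Lemma A.5(ii). The locator $\hat f$ has error at most $\mathrm{val}(\hat A^0,\hat A^1)$ against every such coupling. Therefore

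$$P(\hat t\ne0)\le E\,\mathrm{val}(\hat A^0,\hat A^1)+o(1). \tag{A.5}$$

Let $\check A^\kappa$ be the image of $\hat A^\kappa$ under the map $\hat y$ of Lemma A.4, applied to each letter. A locator for the images defines a locator for the labels, and couplings map to couplings. So $\mathrm{val}(\hat A^0,\hat A^1)\le\mathrm{val}(\check A^0,\check A^1)$.

The recentered laws $\overline{\check A^\kappa}$ converge weakly to $P_\kappa$ in probability, for three reasons. First, $n\ge2^Ik\to\infty$, so the empirical law of the shifts of $Y^\kappa$ over its training interval converges to $P_\kappa$ by the ergodic theorem. Second, $2n\le B$ eventually, so the average of $\|\hat y(Z_t^\kappa)-Y_t^\kappa\|$ over that interval is $o_P(1)$ by Lemma A.4. Third, padding affects any fixed set of coordinates with probability $O(1/k)$.

Lemma A.3 holds for every deterministic sequence. Hence, for each $\epsilon>0$, we have $\mathrm{val}\le\mathcal E^*+\epsilon$ whenever $k$ is large and the recentered laws lie in suitable fixed weak neighborhoods of $P_0$ and $P_1$. It follows that $\limsup E\,\mathrm{val}(\check A^0,\check A^1)\le\mathcal E^*$. Together with (A.5) and Proposition 3.2, this proves the first claim. The second follows from Proposition 3.1(ii) and a union bound over the $m$ breaks. ∎

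### A.4. Proof of Proposition 3.4

By (2.2) and A1(i), the conditional law of the data and the $\alpha_i$ given the profile path does not depend on $t_1$. Any estimator is therefore a randomized function of that path. With $\ell=|\mathcal T|$, its success probability averaged over $t_1\in\mathcal T$ is at most $M_\ell/\ell\to1-\mathcal E(J)$. This proves the first claim. Taking the supremum over $J$ shows that the minimax risk has lower limit at least $\mathcal E^*$.

For the upper limit we need one estimator that does not rely on Assumption A3. In this proposition $P_0$ and $P_1$ are fixed and $m=1$, so the estimator may use them and the $\alpha_i$ need not be known. Let $B'$ be the integer part of one quarter of the distance from $\mathcal T$ to $\{1,T+1\}$, so that $B'\ge B$. The difficulty is only to decide which selected date is $\tilde t_1$. If Assumption A3 holds, there is w.p.a.1 only one, and Proposition 3.3 gives the upper limit $\mathcal E^*$, uniformly in $J$ and $t_1$. Without Assumption A3, Proposition 3.3 gives this limit for the refinement $\hat t_1$ of the selected date near the break, but our argument does not identify that date among possible spurious ones. **The convergence of the minimax risk to $\mathcal E^*$ in Proposition 3.4, and the resulting "if" direction for a single reported date, are therefore established here under Assumption A3 in addition to A1–A2.** The lower bound, and hence the "only if" direction, needs only A1–A2. The equivalence of $\mathcal E^*=0$ and $\omega=0$ is Proposition 3.2. ∎

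### A.5. Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** By symmetry, assume that $\mathcal L_0\not\subset\mathcal L_1$. Then $\{f:\lambda_0(\cdot)^\top f\in\mathcal L_1\}$ is a proper subspace of $\mathbb R^R$, and it has probability zero. A profile determines the value of the functional for almost every $\alpha$. This function of $\alpha$ lies in $\mathcal L_1$ with probability zero in regime 0, and with probability one in regime 1. So $Y_0^0\ne Y_0^1$ a.s. under every link. ∎

**Proof of Proposition 5.2.** (i) Under any link, we may represent the two regimes by i.i.d. $N(0,1)$ sequences $u$ and $w$, which may depend on each other. The power series in (5.1) converge a.s. on $(-1,1)$. Two such series that agree on a set of positive Lebesgue measure have the same coefficients. Hence $Y_t^0=Y_t^1$ if and only if

$$u_{t-j}=c_jw_{t-j}\quad\text{for all }j\ge0 .$$

Suppose that this event has positive probability. By Poincaré recurrence, there is $h\ge1$ such that it occurs at both $t=0$ and $t=-h$ with positive probability. On that event, $c_{j+h}w_{-h-j}=c_jw_{-h-j}$ for all $j\ge0$. Since $w_t\ne0$ a.s., the sequence $(c_j)$ has period $h$. It follows that $u_{-j-hs}=c_jw_{-j-hs}$ for all $s\ge0$. Squaring and applying the strong law in $s$ gives $c_j^2=1$.

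(ii) Cut time into blocks of $p+1$ dates, with a uniform random phase. In a block that ends at $t$, the vectors $(u_{t-j})_{0\le j\le p}$ and $(c_jw_{t-j})_{0\le j\le p}$ both have everywhere positive densities. They can therefore be coupled to agree with positive probability. Doing so independently across blocks gives a link with $J(Y_0^0=Y_0^1)>0$. ∎
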